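\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rt}{\tilde{\mathsf r}}
\newcommand{\rc}{\hat{\mathsf r}^c}
\newcommand{\Nh}{\hat{\mathsf N}}
\newcommand{\dr}{\Delta\mathsf r}
\newcommand{\dbar}{\overline{\Delta\mathsf r}}

\begin{document}

\title{A Short Proof of the Maximum Likelihood Complex-Valued Robust Chinese Remainder Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the complex-valued robust Chinese remainder theorem of Li, Sun, Liao, and Xia. As in their work, the moduli are a positive integer $M$ times $L$ pairwise coprime Gaussian integers whose product is a positive integer, and the likelihood retains the dominant term of each wrapped Gaussian density. The theorem says that $2L$ searches produce a maximum likelihood estimate. It also characterizes, among the remainder errors that lie in a square of side $M$ centered at their weighted average, those for which the estimate is unique and its error, modulo the dynamic range, is that average. Our proof applies one seminorm to both the errors and the residuals of the estimate. The seminorm is at most $M/2$ on the residuals, and at least $M$ on any nonconstant vector whose entries are congruent modulo $M$. Robustness then follows from the triangle inequality. No result on the real-valued robust theorem is used.
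\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a number from its remainders by the Chinese remainder theorem (CRT) is unstable, since a slightly perturbed remainder can move the solution across the whole dynamic range. A factor $M$ shared by the moduli restores stability, because the exact remainders must then agree modulo $M$. In \cite{Wang_2010}, this redundancy is turned into a closed-form robust CRT. In \cite{Wang_2015}, maximum likelihood estimation (MLE) of a real number from $L$ noisy remainders is reduced to a search over $L$ values of the common remainder, and the errors for which it is robust are characterized. In \cite{Gong_2021}, Gaussian integers are used as the moduli of multi-channel modulo samplers. Li, Sun, Liao, and Xia \cite{Li_2025} develop an MLE-based complex-valued CRT (MLE C-CRT) for moduli $M\mathsf\Gamma_1,\ldots,M\mathsf\Gamma_L$, where the $\mathsf\Gamma_i$ are pairwise coprime Gaussian integers with a positive integer product.

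The main result of \cite{Li_2025} has two parts. The first is that the MLE can be computed with $2L$ searches \cite[Theorems 2 and 4, Corollary 1]{Li_2025}. The second is a necessary and sufficient condition for the reconstruction error to equal the weighted average of the remainder errors \cite[Theorem 6]{Li_2025}: however the errors are split into two groups, the two group averages must differ by less than $M/2$ in both real and imaginary parts. Each part is deduced there from a theorem of \cite{Wang_2015}, so a complete proof runs through both papers.

In this paper, we prove both parts directly, in the same setting and for arbitrary noise variances. The hard step is the sufficiency of the condition, which asserts that a particular point is the global minimizer of a nonconvex function. We avoid comparing that point with its competitors. We start from a global minimizer, which exists by compactness, and observe that its \emph{residuals} satisfy the non-strict form of the same condition. Errors and residuals differ by a constant and by multiples of $M$, and the two bounds of $M/2$ leave no room for these multiples to differ. One calculation thus gives both necessity and sufficiency.

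Several ingredients are known. The trial point in Lemma~\ref{lem_res} is the one used for necessity in \cite[Appendix C]{Li_2025}. The sorted candidates come from \cite{Wang_2015}. For equal weights they appear earlier in the nearest point algorithm for the lattice $A_n^*$ in \cite{McKilliam_2008}, whose rounding argument we follow. That the residuals of an optimal point average to zero is a standard fact about means on the circle \cite{Charlier,Hotz}. Looking at the set where an integer-valued function is largest, as in Lemma~\ref{lem_round}, is a familiar device, used for instance for reduced divisors on graphs \cite{Baker_2007}. Our contribution is the shorter proof, and in particular the derivation of sufficiency from the calculation that gives necessity.

The paper proceeds as follows. Section~\ref{sec2} describes the problem and the estimator. Section~\ref{sec3} bounds the residuals and justifies the fast algorithm. Section~\ref{sec4} proves the robustness condition and compares the proof with the existing ones. Section~\ref{sec5} concludes.

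\textit{Notations}: Sans-serif letters denote complex numbers, and bold letters denote vectors in $\mathbb C^L$, such as $\mathbf u=(\mathsf u_1,\ldots,\mathsf u_L)$. We write $\ii=\sqrt{-1}$, and $\mathbb Z[\ii]$ for the Gaussian integers. For arbitrary complex numbers, $\mathsf x\equiv\mathsf y \pmod{\mathsf M}$ means $\mathsf x-\mathsf y\in\mathsf M\mathbb Z[\ii]$. An overline denotes a weighted average, never a conjugate.

\section{Preliminaries and Problem Description}\label{sec2}
In this section, we first collect two elementary properties of complex congruences. We then recall the estimator of \cite{Li_2025}.

\subsection{Basic Concepts}
For a nonzero Gaussian integer $\mathsf M$, each of the squares
$$\mathcal F_{\mathsf M}=\{\mathsf M(a+b\ii):0\le a,b<1\},\qquad
\mathcal S_{\mathsf M}=\{\mathsf M(a+b\ii):-\tfrac12\le a,b<\tfrac12\}$$
contains exactly one point of every congruence class modulo $\mathsf M$. The remainder $\langle\mathsf x\rangle_{\mathsf M}$ is the point of $\mathcal F_{\mathsf M}$ congruent to $\mathsf x$. The circular distance $d_{\mathsf M}(\mathsf x,\mathsf y)$ is the point of $\mathcal S_{\mathsf M}$ congruent to $\mathsf x-\mathsf y$. The rounding $[\mathsf x]$ is the Gaussian integer with $\mathsf x-[\mathsf x]\in\mathcal S_1$.

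\begin{property}\label{prop_min}
If $\mathsf u\equiv\mathsf x-\mathsf y\pmod{\mathsf M}$, then $|d_{\mathsf M}(\mathsf x,\mathsf y)|\le|\mathsf u|$. When $d_{\mathsf M}(\mathsf x,\mathsf y)$ is interior to $\mathcal S_{\mathsf M}$, equality holds only for $\mathsf u=d_{\mathsf M}(\mathsf x,\mathsf y)$.
\end{property}

To see this, divide by $\mathsf M$ and note, in each coordinate, that $|a|\le|a+k|$ for $|a|\le\frac12$ and $k\in\mathbb Z$, strictly if $|a|<\frac12$ and $k\ne0$.

Throughout, $M$ is a positive integer and $\mathsf\Gamma_1,\ldots,\mathsf\Gamma_L$ are pairwise coprime Gaussian integers whose product $\Gamma$ is a positive integer. We take $L\ge2$, the case of one modulus being trivial. Let $\gamma_i=\Gamma/\mathsf\Gamma_i$, and let $\gamma_i'\in\mathbb Z[\ii]$ be an inverse of $\gamma_i$ modulo $\mathsf\Gamma_i$.

\begin{property}\label{prop_crt}
For Gaussian integers $\mathsf q_1,\ldots,\mathsf q_L$, we have $\sum_j\gamma_j'\gamma_j\mathsf q_j\equiv\mathsf q_i\pmod{\mathsf\Gamma_i}$ for each $i$. Two complex numbers that are congruent modulo every $M\mathsf\Gamma_i$ are congruent modulo $M\Gamma$.
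\end{property}

This is the ordinary CRT in $\mathbb Z[\ii]$. The first claim holds because $\mathsf\Gamma_i$ divides $\gamma_j$ for $j\ne i$. For the second, the difference of the two numbers divided by $M$ is a Gaussian integer divisible by each $\mathsf\Gamma_i$, and hence by $\Gamma$.

\subsection{Problem Description}
An unknown complex number $\mathsf N$ is observed through the erroneous remainders
\begin{equation}\label{eq_model}
\rt_i\equiv\mathsf N+\dr_i \pmod{M\mathsf\Gamma_i},\quad i=1,\ldots,L.
\end{equation}
Fix positive weights $w_1,\ldots,w_L$ with sum $1$, and put
$$\overline{\mathsf u}=\sum_{i=1}^Lw_i\mathsf u_i,\qquad \|\mathbf u\|^2=\sum_{i=1}^Lw_i|\mathsf u_i|^2 .$$
Consider the two objective functions
$$F(\mathsf z)=\sum_{i=1}^Lw_i|d_{M\mathsf\Gamma_i}(\rt_i,\mathsf z)|^2,\qquad
G(\mathsf z)=\sum_{i=1}^Lw_i|d_M(\rt_i,\mathsf z)|^2 .$$
They are continuous, being weighted sums of squared distances to translated lattices, and they are periodic modulo $M\Gamma$ and $M$, respectively. Hence they attain their global minima in $\mathcal F_{M\Gamma}$ and $\mathcal F_M$.

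Following \cite{Li_2025}, we call a minimizer of $F$ in $\mathcal F_{M\Gamma}$ an \emph{MLE} of $\mathsf N$. For independent wrapped complex Gaussian errors with variance parameters $\sigma_i^2$ and $w_i\propto\sigma_i^{-2}$, it maximizes the likelihood once each wrapped density is replaced by its largest term. No probabilistic assumption is needed below.

The fast MLE C-CRT selects an \emph{optimal common remainder}, that is, a minimizer $\rc$ of $G$ in $\mathcal F_M$, and computes
\begin{equation}\label{eq_alg}
\hat{\mathsf q}_i=\left[\frac{\rt_i-\rc}{M}\right],\qquad
\Nh=M\Big\langle\sum_{i=1}^L\gamma_i'\gamma_i\hat{\mathsf q}_i\Big\rangle_\Gamma+\rc .
\end{equation}
We call $\Nh$ an \emph{output}. Clearly $\Nh\in\mathcal F_{M\Gamma}$ and $\langle\Nh\rangle_M=\rc$, so different choices of $\rc$ give different outputs. The \emph{residuals} of the output are
$$\mathsf e_i=\rt_i-\rc-M\hat{\mathsf q}_i=d_M(\rt_i,\rc)\in\mathcal S_M .$$
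They satisfy $\|\mathbf e\|^2=\min G$ and, by Property~\ref{prop_crt},
\begin{equation}\label{eq_res}
\rt_i\equiv\Nh+\mathsf e_i\pmod{M\mathsf\Gamma_i},\quad i=1,\ldots,L.
\end{equation}

\section{Optimality of the Fast Algorithm}\label{sec3}
In this section, we first bound the residuals of an optimal common remainder. We then show that the outputs are the MLEs and that $2L$ searches find one.

\subsection{Residuals of an Optimal Common Remainder}
For a nonempty proper subset $\mathcal V$ of $\{1,\ldots,L\}$, let
$$D_{\mathcal V}(\mathbf u)=\frac{\sum_{i\in\mathcal V}w_i\mathsf u_i}{\sum_{i\in\mathcal V}w_i}-\frac{\sum_{i\notin\mathcal V}w_i\mathsf u_i}{\sum_{i\notin\mathcal V}w_i},$$
and define the \emph{gap} of $\mathbf u$ by
$$g(\mathbf u)=\max_{\mathcal V}\,\max\{|\re D_{\mathcal V}(\mathbf u)|,\,|\im D_{\mathcal V}(\mathbf u)|\}.$$
Each $D_{\mathcal V}$ is linear and vanishes on constant vectors. Hence $g(\mathbf u-\mathbf u')\le g(\mathbf u)+g(\mathbf u')$, and adding one number to all entries does not change the gap.

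\begin{lemma}\label{lem_res}
The residuals of any optimal common remainder satisfy $\overline{\mathsf e}=0$ and $g(\mathbf e)\le M/2$. If the optimal common remainder is unique, then $g(\mathbf e)<M/2$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\mathsf u_i\equiv\mathsf e_i+\mathsf t\pmod M$ for all $i$ and some $\mathsf t\in\mathbb C$. Then $\mathsf u_i\equiv\rt_i-(\rc-\mathsf t)\pmod M$, so optimality and Property~\ref{prop_min} give
\begin{equation}\label{eq_test}
0\le G(\rc-\mathsf t)-G(\rc)\le\|\mathbf u\|^2-\|\mathbf e\|^2 .
\end{equation}
For $\mathsf u_i=\mathsf e_i-\overline{\mathsf e}$, the right side is $-|\overline{\mathsf e}|^2$. Thus $\overline{\mathsf e}=0$.

Next, choose $\mathcal V$ and $\varepsilon\in\{\pm1,\pm\ii\}$ with $\re(D_{\mathcal V}(\mathbf e)/\varepsilon)=g(\mathbf e)$, and let $p=\sum_{i\in\mathcal V}w_i\in(0,1)$. Put $v_i=1-p$ for $i\in\mathcal V$ and $v_i=-p$ otherwise. Then
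$$\sum_iw_iv_i^2=p(1-p),\qquad \sum_iw_iv_i\mathsf e_i=p(1-p)D_{\mathcal V}(\mathbf e).$$
Taking $\mathsf u_i=\mathsf e_i-\varepsilon Mv_i$ and $\mathsf t=\varepsilon Mp$ in \eqref{eq_test}, and expanding the square, we obtain
$$0\le G(\rc-\varepsilon Mp)-G(\rc)\le Mp(1-p)\big(M-2g(\mathbf e)\big).$$
Hence $g(\mathbf e)\le M/2$. If equality holds, then $\langle\rc-\varepsilon Mp\rangle_M$ is also optimal, and it differs from $\rc$ because $0<p<1$.
\end{IEEEproof}

\subsection{The MLE in $2L$ Searches}
Write $\langle\rt_i\rangle_M=a_i+b_i\ii$. Let $\varsigma$ and $\upsilon$ be permutations with $a_{\varsigma(1)}\le\cdots\le a_{\varsigma(L)}$ and $b_{\upsilon(1)}\le\cdots\le b_{\upsilon(L)}$. For $k=1,\ldots,L$, define the candidates
$$\alpha_k=\Big\langle\sum_{i=1}^Lw_ia_i+M\sum_{j=1}^kw_{\varsigma(j)}\Big\rangle_M,\qquad
\beta_k=\Big\langle\sum_{i=1}^Lw_ib_i+M\sum_{j=1}^kw_{\upsilon(j)}\Big\rangle_M .$$

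\begin{theorem}\label{th_fast}
For any observations $\rt_1,\ldots,\rt_L$, the following statements hold.
\begin{enumerate}
\item The outputs of \eqref{eq_alg} are exactly the MLEs of $\mathsf N$.
\item Every optimal common remainder has the form $\alpha_{k_1}+\beta_{k_2}\ii$. One can be found by testing the $L$ numbers $\alpha_k$ and the $L$ numbers $\beta_k$ separately.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Congruence modulo $M\mathsf\Gamma_i$ implies congruence modulo $M$, so Property~\ref{prop_min} gives $G\le F$ term by term. By \eqref{eq_res} and the same property,
$$F(\Nh)\le\|\mathbf e\|^2=\min G\le\min F .$$
Thus every output is an MLE, and $\min F=\min G$.

Conversely, let $\mathsf z$ be an MLE. Then $G(\mathsf z)=F(\mathsf z)=\min G$. Hence $\rc=\langle\mathsf z\rangle_M$ is optimal, and its residuals satisfy $|\mathsf e_i|=|d_{M\mathsf\Gamma_i}(\rt_i,\mathsf z)|$ for each $i$. By Lemma~\ref{lem_res}, $\mathsf e_i=\mathsf e_i-\overline{\mathsf e}=(1-w_i)D_{\{i\}}(\mathbf e)$ is interior to $\mathcal S_M$, so $\mathsf e_i=d_{M\mathsf\Gamma_i}(\rt_i,\mathsf z)$ by Property~\ref{prop_min}. Now \eqref{eq_res} and Property~\ref{prop_crt} give $\mathsf z=\Nh$.

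2) Let $x=\re\rc$, and write $x-M/2=mM+c$ with $m\in\mathbb Z$ and $0\le c<M$. The number $x+\re\mathsf e_i$ is congruent to $a_i$ modulo $M$ and lies in $[mM+c,\,mM+c+M)$. It therefore equals $mM+a_i+M$ if $a_i<c$, and $mM+a_i$ otherwise. Averaging over $i$ and using $\overline{\mathsf e}=0$, we get
$$x=mM+\sum_iw_ia_i+M\sum_{i:\,a_i<c}w_i .$$
The indices with $a_i<c$ are $\varsigma(1),\ldots,\varsigma(k)$ for some $0\le k\le L$, and $k=0$ gives the same value modulo $M$ as $k=L$. Hence $x$ is one of the $\alpha_k$. Likewise, $\im\rc$ is one of the $\beta_k$. Finally, since $M$ is real,
$$G(x+y\ii)=\sum_iw_id_M(a_i,x)^2+\sum_iw_id_M(b_i,y)^2$$
for all real $x$ and $y$. The two sums are minimized independently, with $L$ evaluations each.
\end{IEEEproof}

\section{Robustness of the Fast MLE C-CRT}\label{sec4}
In this section, we prove the necessary and sufficient condition for robust estimation. We then compare our argument with the existing ones.

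\subsection{Necessary and Sufficient Condition}
Let $\Delta\mathbf r=(\dr_1,\ldots,\dr_L)$. The condition of \cite{Li_2025} is
\begin{equation}\label{eq_cond}
D_{\mathcal V}(\Delta\mathbf r)\in\mathcal S_M\quad\text{for every nonempty proper subset }\mathcal V\text{ of }\{1,\ldots,L\}.
\end{equation}
Passing to the complement of $\mathcal V$ changes the sign of $D_{\mathcal V}$. Since $\mathcal S_M$ is half-open, \eqref{eq_cond} is therefore equivalent to $g(\Delta\mathbf r)<M/2$.

\begin{lemma}\label{lem_round}
If $\mathsf u_1,\ldots,\mathsf u_L$ are congruent to one another modulo $M$ and $g(\mathbf u)<M$, then they are all equal.
\end{lemma}

\begin{IEEEproof}
If the real parts are not all equal, let $\mathcal V$ be the set of indices where the real part is largest. Every other real part is smaller by at least $M$, so $\re D_{\mathcal V}(\mathbf u)\ge M$, a contradiction. The same argument applies to the imaginary parts.
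\end{IEEEproof}

\begin{theorem}\label{th_robust}
Let $\mathsf N$ and $\dr_1,\ldots,\dr_L$ be any complex numbers satisfying \eqref{eq_model}. Then \eqref{eq_cond} holds if and only if $\dr_i-\dbar\in\mathcal S_M$ for all $i$ and every output satisfies
\begin{equation}\label{eq_out}
\Nh=\langle\mathsf N+\dbar\rangle_{M\Gamma}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take any output $\Nh$ with residuals $\mathbf e$, and let $\mathbf u=\Delta\mathbf r-\mathbf e$. Comparing \eqref{eq_model} with \eqref{eq_res} gives
\begin{equation}\label{eq_diff}
\mathsf u_i\equiv\Nh-\mathsf N\pmod{M\mathsf\Gamma_i},\quad i=1,\ldots,L.
\end{equation}
In particular, the $\mathsf u_i$ are congruent to one another modulo $M$.

Suppose that \eqref{eq_cond} holds. By Lemma~\ref{lem_res},
$$g(\mathbf u)\le g(\Delta\mathbf r)+g(\mathbf e)<\frac M2+\frac M2=M .$$
By Lemma~\ref{lem_round}, every $\mathsf u_i$ equals $\overline{\mathsf u}=\dbar-\overline{\mathsf e}=\dbar$. Hence $\dr_i-\dbar=\mathsf e_i\in\mathcal S_M$, and \eqref{eq_out} follows from \eqref{eq_diff} and Property~\ref{prop_crt}.

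Conversely, suppose that $\dr_i-\dbar\in\mathcal S_M$ for all $i$ and that every output satisfies \eqref{eq_out}. By \eqref{eq_diff}, the points $\mathsf e_i$ and $\dr_i-\dbar$ of $\mathcal S_M$ are congruent modulo $M$, and hence equal. There is only one output, so the optimal common remainder is unique. Lemma~\ref{lem_res} now gives $g(\Delta\mathbf r)=g(\mathbf e)<M/2$.
\end{IEEEproof}

Theorem 6 of \cite{Li_2025} is a case in which the reduction modulo $M\Gamma$ has no effect. It is stated under the standing assumption of \cite[Section IV-A]{Li_2025} that
\begin{equation}\label{eq_stand}
\dr_i-(\Nh-\mathsf N)\in\mathcal S_M,\quad i=1,\ldots,L.
\end{equation}
We need this assumption in one direction only.

\begin{corollary}\label{cor_iff}
Let $M\le\re\mathsf N,\im\mathsf N<M(\Gamma-1)$ and $|\re\dbar|,|\im\dbar|<M/2$. If \eqref{eq_cond} holds, then every output satisfies \eqref{eq_stand} and
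\begin{equation}\label{eq_pres}
\Nh-\mathsf N=\dbar .
\end{equation}
Conversely, under \eqref{eq_stand}, if every output satisfies \eqref{eq_pres}, then \eqref{eq_cond} holds.
\end{corollary}

\begin{IEEEproof}
The hypotheses place $\mathsf N+\dbar$ in $\mathcal F_{M\Gamma}$, so \eqref{eq_out} is the same as \eqref{eq_pres}. Given \eqref{eq_pres}, assumption \eqref{eq_stand} reads $\dr_i-\dbar\in\mathcal S_M$. The claim is thus Theorem~\ref{th_robust}.
\end{IEEEproof}

\textbf{Remark 1}: In \cite{Li_2025}, $\mathcal V$ may also be empty or full. Reading the empty sum there as zero, these two cases require $\pm\dbar\in\mathcal S_M$, which is already a hypothesis of Corollary~\ref{cor_iff}. The other robustness statements of \cite{Li_2025} follow at once. Reducing \eqref{eq_out} modulo $M$ gives $\rc=\langle\langle\mathsf N\rangle_M+\dbar\rangle_M$, which is Theorem 5 there. If all errors have real and imaginary parts of absolute value less than $\tau\le M/4$, then $g(\Delta\mathbf r)<2\tau\le M/2$. For $\mathsf N$ as in Corollary~\ref{cor_iff}, both parts of $\Nh-\mathsf N$ then have absolute value less than $\tau$.

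\textbf{Remark 2}: The words ``every output'' matter only when the optimal common remainder is not unique. They make explicit the convention of \cite[Appendix C]{Li_2025}, where any optimal point is identified with $\rc$. If \eqref{eq_stand} and \eqref{eq_pres} are known for just one output, our proof still gives $g(\Delta\mathbf r)=g(\mathbf e)\le M/2$, with equality only in the event of a tie. The next example shows that no rule for breaking ties removes this boundary case.

\begin{example}
Let $M=4$, $\mathsf\Gamma_1=2+\ii$, $\mathsf\Gamma_2=2-\ii$, and $w_1=w_2=\frac12$. The number $5+5\ii$ with errors $(1,-1)$ and the number $15+9\ii$ with errors $(-1,1)$ give the same observations, because
$$(14+9\ii)-(6+5\ii)=4(2+\ii),\qquad (16+9\ii)-(4+5\ii)=4(2-\ii)(1+\ii).$$
The optimal common remainders are $1+\ii$ and $3+\ii$, with outputs $5+5\ii$ and $15+9\ii$. Both situations meet the hypotheses of Corollary~\ref{cor_iff} with $\dbar=0$, and both violate \eqref{eq_cond} since $g(\Delta\mathbf r)=M/2$. Whichever output is selected, \eqref{eq_stand} and \eqref{eq_pres} hold in one of the two situations.
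\end{example}

\subsection{Comparison with Existing Proofs}
In \cite{Li_2025}, the candidate set is taken from \cite[Theorem 2]{Wang_2015}. Sufficiency starts from \cite[Theorem 3]{Wang_2015}, which identifies the global minimizer in each coordinate. The possible wraparounds of the common remainder, three in each coordinate, are then followed through the rounding step and the CRT formula. Necessity is proved separately. In our proof, the wraparounds never appear, because the reconstruction enters only through the congruence \eqref{eq_res}. The real-valued robustness theorem is replaced by Lemma~\ref{lem_round} and one triangle inequality.

Two other known results could be adapted to identify the global minimizer. First, project $M\mathbb Z^L$ onto the vectors of weighted average zero. In the weighted inner product, the resulting lattice has an obtuse superbase, and \eqref{eq_cond} describes the interior of its Voronoi cell for the real and for the imaginary parts. The Voronoi vectors of such lattices are determined in \cite{Conway_1992} from Selling's norm formula and Voronoi's criterion on classes modulo $2$. Second, \cite[Theorem 4.1]{Charlier} decides when a critical point is the unique mean of a measure on the circle, by computing the one-sided derivatives of the objective and integrating them. Either route must still be translated into \eqref{eq_cond} and joined to the CRT. The present proof uses neither Voronoi's theory nor derivatives. It tests the optimal common remainder against only two other points, both in Lemma~\ref{lem_res}.

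\section{Conclusion}\label{sec5}
We have given a direct proof of the $2L$-search algorithm and of the robustness condition for the MLE C-CRT of \cite{Li_2025}, under the hypotheses of that paper. The residuals of an optimal estimate have average zero and gap at most $M/2$. The zero average yields the search candidates. The gap bound, which is strict when there is no tie, yields both directions of the robustness condition.

\begin{thebibliography}{99}

\bibitem{Wang_2010}
W. J. Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' {\em IEEE Trans. Signal Process.,} vol. 58, no. 11, pp. 5655--5666, Nov. 2010.

\bibitem{Wang_2015}
W. J. Wang, X. P. Li, W. Wang, and X.-G. Xia, ``Maximum likelihood estimation based robust Chinese remainder theorem for real numbers and its fast algorithm,'' {\em IEEE Trans. Signal Process.,} vol. 63, no. 13, pp. 3317--3331, Jul. 2015.

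\bibitem{Gong_2021}
Y. C. Gong, L. Gan, and H. Q. Liu, ``Multi-channel modulo samplers constructed from Gaussian integers,'' {\em IEEE Signal Process. Lett.,} vol. 28, pp. 1828--1832, 2021.

\bibitem{Li_2025}
X. P. Li, S. Y. Sun, Q. Y. Liao, and X.-G. Xia, ``Maximum likelihood estimation based complex-valued robust Chinese remainder theorem and its fast algorithm,'' arXiv:2503.18625, 2025.

\bibitem{McKilliam_2008}
R. G. McKilliam, I. V. L. Clarkson, and B. G. Quinn, ``An algorithm to compute the nearest point in the lattice $A_n^*$,'' {\em IEEE Trans. Inf. Theory,} vol. 54, no. 9, pp. 4378--4381, Sep. 2008.

\bibitem{Charlier}
B. Charlier, ``Necessary and sufficient condition for the existence of a Fr\'echet mean on the circle,'' arXiv:1109.1986, 2011.

\bibitem{Hotz}
T. Hotz and S. Huckemann, ``Intrinsic means on the circle: Uniqueness, locus and asymptotics,'' arXiv:1108.2141, 2011.

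\bibitem{Baker_2007}
M. Baker and S. Norine, ``Riemann--Roch and Abel--Jacobi theory on a finite graph,'' {\em Adv. Math.,} vol. 215, no. 2, pp. 766--788, 2007.

\bibitem{Conway_1992}
J. H. Conway and N. J. A. Sloane, ``Low-dimensional lattices. VI. Voronoi reduction of three-dimensional lattices,'' {\em Proc. Roy. Soc. London Ser. A,} vol. 436, pp. 55--68, 1992.

\end{thebibliography}
\end{document}
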